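# HOW MANY TRUNCATION POINTS MAKE THE HERMITE SERIES ESTIMATE CONSISTENT FOR EVERY DENSITY?

Claude

*Autonomous unpublished manuscript*

**Abstract:** For some densities, the Hermite series estimate is inconsistent at almost every point. We allow $K(n)$ truncation points, chosen independently of the $n$ observations, and either average the resulting estimates with nonnegative weights or draw one of them at random. We require that the pointwise mean square rate $O(n^{-(2m-1)/2m})$ be kept uniformly over a ball of $m$ times differentiable densities. Under this requirement, an explicit average of $O((\log\log n)^3)$ estimates is consistent almost everywhere for every density. Every average of $o((\log\log n)^3/\log\log\log n)$ estimates is inconsistent almost everywhere for some density. For a random draw, $O(\log n\,(\log\log n)^8)$ truncation points suffice and $o(\log n)$ do not.

**Key words:** density estimate, Hermite series, universal consistency, lower bound, Kolmogorov's example, strong summability.

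## 1. Introduction

Greblicki and Pawlak (1985) proved that the Hermite series estimate is consistent at almost every point when the density is in $L_p$, $p>1$. They obtained the mean square rate $O(n^{-(2m-1)/2m})$ for smoothness $m$. They also noted that Kolmogorov's divergent Fourier series excludes $p=1$. For Fourier series, integrability slightly better than $L_1$ is enough, see Antonov (1996) and the $L\log L$ theorem announced by OpenAI (2026). In $L_1$ itself, every prescribed subsequence of partial sums can diverge, see Gosselin (1958), Totik (1982) and Konyagin (2005). To reach all densities one may use several truncation points at once. In this paper we ask how many are needed if the rate is not to be lost.

The closest results concern means of Fourier sums of integrable functions. The theorems of Fejér and Lebesgue, of Marcinkiewicz (1939) on strong summability, and of Zalcwasser (1936) and Goginava (2026) on polynomial subsequences use a number of sums that is a power of the highest frequency. Belinsky (1997) proved convergence of the arithmetic means along a random sequence growing like $\exp(k^{1/3})$, and Gát (2019) did so for lacunary sequences. These two methods use few sums, but they spread the weight over too many scales to keep the rate (see Lemma 2). Divergence for particular families of means was shown by Tandori (1979) and Gát (2024). We know of no earlier lower bound in terms of the number of sums alone, with arbitrary positions and arbitrary nonnegative weights.

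We give such bounds and nearly match them. Among data-independent averages that keep the rate, consistency for all densities is possible with $O((\log\log n)^\alpha)$ truncation points if and only if $\alpha\ge3$. If one point is drawn at random instead, the number of candidates needed is $(\log n)^{1+o(1)}$. The upper and lower bounds differ by a factor $\log\log\log n$ in the first case and $(\log\log n)^8$ in the second.

Informally, the exponent 3 arises as follows. Sample sizes up to $n$ use about $\log n$ dyadic frequency blocks, so events of probability $1/\log n$ must be controlled. At that probability, the Hilbert transform contained in the Dirichlet kernel reaches the size $\log\log n$. An average of $K$ exponentials reaches about $(K^{-1}\log\log n)^{1/2}$. The product is bounded when $K$ is of order $(\log\log n)^3$.

## 2. The estimates

Let $X_1,\dots,X_n$ be independent with density $f$, and let $h_0,h_1,\dots$ be the orthonormal Hermite functions. Put

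$$d_N(x,y)=\sum_{k=0}^Nh_k(x)h_k(y),\qquad s_Nf(x)=\int d_N(x,y)f(y)\,dy,\qquad \hat f_{n,N}(x)=\frac1n\sum_{i=1}^nd_N(x,X_i).$$

A *design* is a sequence of random nonnegative integers $N(n)$, independent of the sample, where $N(n)$ takes $K(n)<\infty$ values. The symbols $P_*$ and $E_*$ refer to $N(n)$ alone. The *randomized* and *averaged* estimates are

$$\tilde f_n=\hat f_{n,N(n)},\qquad \bar f_n=E_*\tilde f_n=\sum_{k\ge0}P_*\{N(n)\ge k\}\,\hat a_kh_k,$$

where $\hat a_k=n^{-1}\sum_ih_k(X_i)$. Thus $\bar f_n$ is the general series estimate whose weights decrease from 1 to 0 in $K(n)$ jumps. The usual estimate has $K(n)=1$.

Fix an integer $m\ge1$ and write $M_n=n^{1/2m}$ and $t_mf=(x-d/dx)^mf$. Let $f_0$ be the standard normal density, and fix $L>\|t_mf_0\|_2$. Let $\mathcal W$ be the class of continuous densities $f\in L_2$ with $\|t_mf\|_2\le L$. A design is *rate preserving* if

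$$\sup_{f\in\mathcal W}E(\bar f_n(0)-f(0))^2=O(n^{-(2m-1)/2m}).\tag{1}$$

By Jensen's inequality, the same bound for $\tilde f_n$ implies (1).

The positive results use two designs. Each is given by frequencies $\mu_{jl}\in[2^j,2^{j+1}]$, where $j\ge3$ and $1\le l\le K_j$.

**Design A.** Let

$$K_j=\lceil\log^3j\rceil,\qquad \mu_{jl}=2^j\Big(1+\frac{l-1+3^{-l}}{K_j}\Big).\tag{2}$$

**Design R.** Let $K_j=\lceil j\log^8j\rceil$ and $\mu_{jl}=2^j\theta_{jl}$, where the $\theta_{jl}\in[1,2]$ are fixed numbers such that

$$\Big|\frac1{K_j}\sum_le^{i\theta_{jl}u}\Big|\le\frac C{1+u^2}+\frac C{\log^4j}\qquad\text{for }|u|\le4^j.\tag{3}$$

Such numbers exist by random choice, a device also used by Belinsky (1997). Draw them independently from the symmetric triangular density on $[1,2]$, whose characteristic function is $O((1+u^2)^{-1})$. Take a grid of mesh $1/K_j$ in $[-4^j,4^j]$; it has $e^{O(j)}$ points. By Hoeffding's inequality, with positive probability the empirical characteristic function is within $C(j/K_j)^{1/2}$ of the true one on the whole grid. Both functions have Lipschitz constant at most 2, which gives (3).

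In both designs $l$ is uniformly distributed on $\{1,\dots,K_j\}$, and

$$N(n)=N_{jl}=\lfloor\mu_{jl}^2/2\rfloor,\qquad j=j(n)=\max(3,\lfloor\log_2M_n\rfloor).\tag{4}$$

## 3. Lemmas

Write $D_\mu(u)=\sin(\mu u)/(\pi u)$, $S_\mu f=D_\mu*f$ and $\mathcal Ff(\xi)=\int e^{-i\xi y}f(y)\,dy$. The Hardy–Littlewood maximal function of $f$ is $f^*$. Positive constants $c$ and $C$ may change from line to line.

**Lemma 1.** *Let $A\ge1$, $|x|\le A$, $\mu\ge0$ and $|\mu-\sqrt{2N}|\le2$. Then*

$$\sup_y|d_N(x,y)-D_\mu(x-y)|\le C_A,\tag{5}$$

*and, for every density $f$,*

$$n\operatorname{var}\hat f_{n,N}(x)\le C_A(1+\mu f^*(x)).\tag{6}$$

*Proof.* For $|y|\le2A$ and $2\mu=\sqrt{2N+1}+\sqrt{2N+3}$, (5) is contained in formula (11) of Greblicki and Pawlak (1985), quoted there from Sansone (1959). Other values of $\mu$ are covered by $|D_\mu-D_{\mu'}|\le|\mu-\mu'|$.

For $|y|>2A$ we use the uniform boundedness of the $h_k$ and the estimate

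$$|h_k(y)|\le C(k+1)^{-1/4}\qquad\text{for }y^2\le k,\tag{7}$$

see Szegö (1959, Theorem 8.22.9 and Section 8.91). The Christoffel–Darboux formula gives

$$|d_N(x,y)|\le C_A(N+1)^{1/4}\,\frac{|h_N(y)|+|h_{N+1}(y)|}{|y|}.$$

This is bounded both for $y^2\le N$ and for $y^2>N$. Also $|D_\mu(x-y)|\le1$, so (5) holds. Inequality (6) follows from (5) and $D_\mu^2(u)\le\min(\mu^2,u^{-2})$. ∎

From now on $\mu_n=\sqrt{2N(n)}$.

**Lemma 2.** *For a rate preserving design and all $s>0$,*

$$\sup_nP_*\{\mu_n\ge sM_n\}\le Cs^{-1/2},\qquad \limsup_nP_*\{\mu_n\le sM_n\}\le Cs^{m-1/2}.\tag{8}$$

*Proof.* The rate in (1) equals $M_n/n=M_n^{1-2m}$. The kernel $k_n=E_*D_{\mu_n}$ satisfies $|k_n(y)|\le1/|y|$ and $\mathcal Fk_n(\xi)=P_*\{\mu_n\ge|\xi|\}$. For $f=f_0$ the mean $E\bar f_n(0)$ is bounded, so (1) and (5) give

$$CM_n\ge n\operatorname{var}\bar f_n(0)\ge c\int_{-1}^1k_n^2-C\ge c\int_{\mathbb R}k_n^2-C'.$$

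By Plancherel's theorem, $sM_nP_*\{\mu_n\ge sM_n\}^2\le CM_n$. This is the first bound.

Next take a smooth, even, compactly supported $\psi\ne0$ with $\int\psi=0$ and $\mathcal F\psi\ge0$. For example, take $-(\chi*\chi)''$ with $\chi$ an even bump. Put $g(x)=\delta M^{1/2-m}\psi(Mx)$. For a small fixed $\delta>0$, we have $f_0+g\in\mathcal W$ for all $M\ge1$. The quantity

$$g(0)-S_\mu g(0)=\frac{\delta M^{1/2-m}}{2\pi}\int_{|\xi|>\mu/M}\mathcal F\psi(\xi)\,d\xi$$

is always nonnegative, and is at least $cM^{1/2-m}$ when $\mu\le M$. Subtract the biases at $f_0$ and $f_0+g$. Using (1), (5) and $\|g\|_1\le CM^{-1/2-m}$, we get

$$P_*\{\mu_n\le M\}\le C(M/M_n)^{m-1/2}+C/M.$$

Now take $M=sM_n$. ∎

The next lemma is the core of the lower bounds. Building a logarithm out of point masses with aligned phases is the idea of Kolmogorov (1923). Taking powers and counting terms, in Step 4, is the device of Welch (1974), see also Alon (2009). The further difficulty here is that a design may make the large values of its different kernels occur on the same small set. We overcome this by an extremal choice of the spatial scale.

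**Lemma 3.** *Let a design satisfy (8), and assume one of the following:*

*(a) $K(n)=o((\log\log n)^3/\log\log\log n)$ and $T_n=E_*S_{\mu_n}$;*

*(b) $K(n)=o(\log n)$ and $T_n=S_{\mu_n}$.*

*Then for every $v>1$ there are a nonnegative $g\in L_1$ and a Borel set $B\subset[0,1]$, with $|B|\ge\|g\|_1/300>0$, such that each $x\in B$ admits an $n\ge v$ for which*

$$P_*\{|T_ng(x)|\ge v\}\ge1-1/v.$$

*In case (a) this simply means $|T_ng(x)|\ge v$.*

*Proof. Step 1: the scales.* Let $Q\ge v$ be a large integer, and let $w$ satisfy

$$Q^5K\le w/2,\qquad\text{where }K=\max\{K(n):n\le e^{2mw}\}.\tag{9}$$

Call $t$ an *almost period* of a set $\Gamma$ if $\operatorname{dist}(\mu t,2\pi\mathbb Z)\le2\pi Q^{-5}$ for all $\mu\in\Gamma$. Suppose $\Gamma$ has at most $Q^2K$ elements and $t_0>0$. By Dirichlet's theorem on simultaneous approximation, $\Gamma$ has an almost period $t$ with

$$Q^5\le t/t_0\le Q^{5+5Q^2K}.$$

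Start with $\sigma_1=e^{-w}$. For $r=1,\dots,Q^2$ define successively:

- $n_r=\lfloor(Q\sigma_r)^{-2m}\rfloor$;
- $\Gamma_r$, the set of values $\mu$ of $\mu_{n_r}$ with $\mu\sigma_r\le1$;
- $\tau_r$, an almost period of $\Gamma_1\cup\dots\cup\Gamma_r$ obtained from $t_0=\sigma_r$;
- $\sigma_{r+1}$, an almost period of the same set obtained from $t_0=\tau_r$.

The total growth is at most $\exp(20Q^4K\log Q)\le e^{w/2}$. By induction, all the scales lie in $[e^{-w},e^{-w/2}]$ and $Q\le n_r\le e^{2mw}$, so each $\Gamma_r$ does have at most $K$ elements. Also $1/2\le Q\sigma_rM_{n_r}\le1$.

Every $\tau_s$ with $s\ge r$ and every $\sigma_s$ with $s\ne r$ is an almost period of $\Gamma_r$. For $s<r$ this holds because $\mu\sigma_s\le\sigma_s/\sigma_r\le Q^{-10}$.

*Step 2: the function.* Take an index $\rho\le Q^2$ and labels $k_1,\dots,k_\rho\in\{Q+1,\dots,2Q\}$, to be specified later. Put $\tau=\tau_\rho$, and note that $3Q\tau\le1$. Let $e_{ri}=-1$ for $i\le k_r$ and $e_{ri}=1$ for $i>k_r$. For $1\le i\le3Q$ and $1\le l<Q$, place the mass $\tau p_l$ at the point $y_{il}$, where

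$$p_l=\frac{2(Q-l)}{Q(Q-1)},\qquad y_{il}=i\tau+l\sum_{r\le\rho}e_{ri}\sigma_r.$$

The resulting measure $\nu$ has mass $3Q\tau$.

Let $r\le\rho$ and $x=k_r\tau+u$, with $u\in U=[\tau/100,99\tau/100]$. Since $|y_{il}-i\tau|\le2Q^{-4}\tau$,

$$\frac\tau{x-y_{il}}=\frac1{k_r-i+u/\tau}+O(Q^{-4}).$$

For each $l$, these numbers are positive for $i\le k_r$, with sum $\log Q+O(1)$. They are negative for $i>k_r$, with sum $-\log Q+O(1)$. In particular, $S_\mu\nu(x)=O(\log Q)$ for all $\mu$. For $\mu\in\Gamma_r$, Step 1 gives

$$\sin\mu(x-y_{il})=\sin\mu(u-e_{ri}l\sigma_r)+O(Q^{-2}).$$

Therefore, with an absolute implied constant,

$$S_\mu\nu(k_r\tau+u)=\frac2\pi\,\kappa(\mu\sigma_r)\cos(\mu u)\log Q+O(1),\qquad\mu\in\Gamma_r,\tag{10}$$

where

$$\kappa(\theta)=\sum_lp_l\sin l\theta=\frac{Q\sin\theta-\sin Q\theta}{2Q(Q-1)\sin^2(\theta/2)}.$$

Let $g$ be the convolution of $\nu$ with a probability density supported close enough to 0 that $|S_\mu g-S_\mu\nu|\le1$ for all values $\mu$ of $\mu_{n_1},\dots,\mu_{n_\rho}$. For these $\mu$, the estimates above hold for $g$ too.

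We have $\kappa\ge0$ on $[0,1]$. As $Q\to\infty$, $\kappa(t/Q)\to2(t-\sin t)/t^2>0$ locally uniformly in $t>0$. Hence (8) gives, for each $\eta>0$, a number $c(\eta)>0$ such that

$$P_*\{\mu_{n_r}\in\Gamma_r,\ \kappa(\mu_{n_r}\sigma_r)\ge c(\eta),\ \mu_{n_r}\tau\ge\pi\}\ge1-\eta\tag{11}$$

for all $r\le\rho$, once $Q$ exceeds a bound independent of $w$ and $\rho$.

*Step 3: case (b).* For every $Q$, condition (9) holds for large $w$. Take $\rho=Q$, $k_r=Q+r$ and $\eta=1/(2v)$. If $\mu\tau\ge\pi$, the set $\{u\in[0,\tau]:|\cos\mu u|\le\eta/8\}$ has measure at most $\eta\tau/4$. By Markov's inequality,

$$P_*\{\mu_{n_r}\tau\ge\pi,\ |\cos\mu_{n_r}u|\le\eta/8\}\le\eta$$

for all $u$ in a set $U_r\subset U$ of measure at least $\tau/2$. By (10) and (11), for large $Q$ the set $B=\bigcup_r(k_r\tau+U_r)$ has the required properties.

*Step 4: case (a).* Take $w=Q^6$. Then $K=o(\log^3Q/\log\log Q)$, so (9) holds for large $Q$. By (8), $P_*\{\mu_{n_r}\notin\Gamma_r\}=O(Q^{-1/2})$. Thus, for $u\in U$,

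$$T_{n_r}g(k_r\tau+u)=\frac2\pi\,\psi_r(u)\log Q+O(1),\qquad \psi_r(u)=\sum_{\mu\in\Gamma_r}P_*\{\mu_{n_r}=\mu\}\,\kappa(\mu\sigma_r)\cos\mu u.\tag{12}$$

The functions $\psi_r$, $r\le Q^2$, depend neither on $\rho$ nor on the labels. By (11), $\psi_r(0)\ge c$. Put

$$q=\Big\lfloor\frac{\log Q}{4\log\log Q}\Big\rfloor,\qquad R=\binom{2K+q-1}q,\qquad W_r=\Big(\frac{\psi_r}{\psi_r(0)}\Big)^{2q},\qquad Z_r=W_1+\dots+W_r.$$

Then $0\le W_r\le1$, $|W_r'|\le2q/\sigma_r$ and $R\le(2K)^q\le Q^{3/4}$.

Let $\Phi_r(u)=\tau_r^{-1}(1-|u|/\tau_r)_+$, so that $\mathcal F\Phi_r\ge0$. The function $(\psi_r/\psi_r(0))^q$ is a convex combination of at most $R$ exponentials $e^{i\omega u}$. Expanding its squared modulus and keeping the diagonal terms gives $\int W_r\Phi_s\ge1/R$ for all $r,s$.

We now choose $\rho\le Q^2$ to *maximize* $\int Z_\rho\Phi_\rho$, and call the maximum $z$. Each $Z_r*\Phi_r$ is an exponential sum with nonnegative coefficients, so it is largest at 0. Hence

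$$z\ge Q^2/R,\qquad Z_r*\Phi_r\le z\quad\text{everywhere, for every }r.\tag{13}$$

For $2\le r\le\rho$ let $F=W_r\Phi_\rho$. Then

$$\|F-F*\Phi_{r-1}\|_1\le\tau_{r-1}\|F'\|_1\le\tau_{r-1}(2q/\sigma_r+2/\tau)\le4qQ^{-5}.$$

Since $Z_{r-1}\le Q^2$, (13) yields

$$\int W_rZ_{r-1}\Phi_\rho\le z\int W_r\Phi_\rho+4qQ^{-3}.$$

As $Z_\rho^2\le Z_\rho+2\sum_{r=2}^\rho W_rZ_{r-1}$, we obtain

$$\int Z_\rho^2\Phi_\rho\le z+2z^2+8q/Q\le3z^2.$$

By the Paley–Zygmund inequality, the set $\{Z_\rho\ge z/2\}$ has $\Phi_\rho$-probability at least $1/12$. This set is symmetric and $\Phi_\rho\le1/\tau$. Its intersection $U'$ with $U$ therefore has measure at least $\tau/24-\tau/50\ge\tau/50$.

Fix $u\in U'$, and call $r\le\rho$ *good for $u$* if $W_r(u)\ge1/(4R)$. The other indices contribute at most $Q^2/(4R)\le z/4$ to $Z_\rho(u)$. So there are at least $z/4\ge Q$ good indices. For each of them, the bound $R\le(e(2K+q)/q)^q$ gives

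$$|\psi_r(u)|\log Q\ge c\,(4R)^{-1/2q}\log Q\ge c'\Big(\frac{q\log^2Q}{K+q}\Big)^{1/2}.\tag{14}$$

The right side tends to infinity with $Q$.

Finally, choose the labels independently and uniformly. Let $B$ consist of the points $k_r\tau+u$ with $u\in U'$ and $r$ good for $u$. For each possible label $k$ and each $u\in U'$, the point $k\tau+u$ lies in $B$ with probability at least $1-(1-1/Q)^Q\ge1/2$. Some choice of labels therefore gives $|B|\ge Q\tau/100=\|g\|_1/300$. Relations (12) and (14) finish the proof. ∎

We turn to the upper bounds. For a vector $(z_l)_{l\le K_j}$ define the seminorm

$$[z_l]_j=\Big|\frac1{K_j}\sum_lz_l\Big|\quad\text{for Design A},\qquad [z_l]_j=\Big(\frac1{K_j}\sum_l|z_l|^2\Big)^{1/2}\quad\text{for Design R}.$$

We use two standard facts, valid for $p\ge2$, see Grafakos (2014). The maximal operator has norm at most $Cp$ on $L_{p'}$, where $p'=p/(p-1)$. The Hilbert transform $H$ has norm at most $Cp$ on $L_p$, also for functions with values in a Hilbert space. The function $\Delta_1$ below goes back to Marcinkiewicz, and Step 3 adapts the inequality of Rudin (1960) for lacunary frequencies.

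**Lemma 4.** *For Designs A and R there is an absolute constant $C$ such that every real, compactly supported $f\in L_1$ satisfies*

$$\big|\{x:\limsup_j\,[S_{\mu_{jl}}f(x)]_j>C\}\big|\le C\|f\|_1.$$

*Proof.* Take the Calderón–Zygmund decomposition $f=g+\sum b_I$ at height 1. The $I$ are disjoint dyadic intervals with centres $c_I$. Their union $\Omega$ is bounded, and $|\Omega|\le\|f\|_1$. We have $|g|\le2$ and $\|g\|_2^2\le2\|f\|_1$. Each $b_I$ is supported in $I$, has integral zero, and satisfies $\|b_I\|_1\le4|I|$.

Put $\Theta_j=K_j$ for Design A and $\Theta_j=1$ for Design R. For a given $j$, call $I$ *long* if $2^j|I|>\Theta_j$. There are finitely many long intervals. Let $f_j=f-\sum_{I\text{ long}}b_I$, so that $|f_j|\le|f|+2$.

*Step 1: the functions $f_j$.* The operator $V_j=2^{-j}\int_{2^j}^{2^{j+1}}S_\mu\,d\mu$ has a kernel bounded by $C\min(2^j,2^{-j}u^{-2})$. Hence $|V_jf_j|\le C(f^*+1)$. By Plancherel's theorem,

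$$\int[(S_{\mu_{jl}}-V_j)f_j]_j^2\,dx\le\Theta_j^{-2}\int_{2^j\le|\xi|\le2^{j+1}}|\mathcal Ff_j|^2\,d\xi.\tag{15}$$

For Design A this uses the fact that each of the $K_j$ equal subintervals of $[2^j,2^{j+1}]$ contains exactly one frequency. The contribution of $g$ to (15), summed over $j$, is at most $C\|f\|_1$.

Let $b^{(s)}$ be the sum of the $b_I$ with $|I|=2^{-s}$, and let $\omega_s$ be the total length of these intervals. Take a Schwartz function $v$ with $\mathcal Fv=1$ on $[-2,2]$, and put $v_j(x)=2^jv(2^jx)$. The cancellation of the $b_I$ and the disjointness of the $I$ give

$$\|v_j*b^{(s)}\|_1\le C\min(1,2^{j-s})\,\omega_s,\qquad\|v_j*b^{(s)}\|_\infty\le C\max(1,2^{j-s}).$$

Thus $\|v_j*b^{(s)}\|_2^2\le C2^{j-s}\omega_s$. By the Cauchy–Schwarz inequality, $f_j-g$ contributes to (15) at most

$$C\Theta_j^{-2}\Big(\sum_{s:\,2^{j-s}\le\Theta_j}(2^{j-s}\omega_s)^{1/2}\Big)^2\le C\Theta_j^{-3/2}\sum_{s:\,2^{j-s}\le\Theta_j}2^{(j-s)/2}\omega_s\le C\sum_s2^{-|j-s|/2}\omega_s.$$

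The sum over $j$ is at most $C|\Omega|$. Consequently $\sup_j[S_{\mu_{jl}}f_j]_j\le C$ outside a set of measure $C\|f\|_1$.

*Step 2: reduction for the long intervals.* For a function $\chi$ write $\chi_I(x)=\chi((x-c_I)/|I|)$. Let

$$\varphi(u)=\frac{1-\cos u}{\pi u^2},\qquad\tilde\varphi(u)=H\varphi(u)=\frac{u-\sin u}{\pi u^2},\qquad\Delta_\lambda(x)=\sum_I\frac{\lambda|I|^2}{\lambda^2|I|^2+(x-c_I)^2}\quad(\lambda\ge1).$$

The Fourier transform of $\tilde\varphi_I$ is supported in $[-1/|I|,1/|I|]$. For $F\ge0$ we have $\int\Delta_\lambda F\le C\sum|I|\inf_IF^*\le C\int_\Omega F^*$. By duality,

$$\|\Delta_\lambda\|_p\le Cp|\Omega|^{1/p},\qquad p\ge2.\tag{16}$$

Let $\chi$ be smooth, supported in $[-1/2,1/2]$, and of integral 1. Then $|\tilde\varphi(u)-H\chi(u)|\le C/(1+u^2)$. For any finite subfamily $\mathcal J$ of the intervals, the bound for $H$ and (16) applied to $\mathcal J$ give

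$$\Big\|\sum_{I\in\mathcal J}\alpha_I\tilde\varphi_I\Big\|_p\le Cp\Big(\sum_{I\in\mathcal J}|I|\Big)^{1/p}\qquad\text{if }|\alpha_I|\le4.\tag{17}$$

Put $\beta_{Il}=|I|^{-1}\mathcal Fb_I(\mu_{jl})$, so that $|\beta_{Il}|\le4$. For $y\in I$ and $x$ outside the tripled interval $3I$,

$$\frac1{\pi(x-y)}=\frac{\tilde\varphi_I(x)}{|I|}+O\Big(\frac{|I|}{(x-c_I)^2}\Big).$$

Hence, outside $\bigcup3I$,

$$[S_{\mu_{jl}}(f-f_j)]_j\le G_j+C\Delta_1,\qquad G_j(x)=\Big[e^{i\mu_{jl}x}\sum_{I\text{ long}}\beta_{Il}\tilde\varphi_I(x)\Big]_j.$$

Since $\int\Delta_1=\pi|\Omega|$, we may also discard the set $\{\Delta_1>1\}$. It remains to bound $G_j$ for large $j$.

From now on $K=K_j$ and $p=2\lceil\log j\rceil$. Call a sequence of functions $F_j$ *controlled* if $\|F_j\|_p\le C|\Omega|^{1/p}$ for large $j$. In that case $|\{|F_j|>eC\}|\le j^{-2}|\Omega|$, and these exceptional sets have total measure at most $|\Omega|$.

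*Step 3: Design A.* Put $R_j=2pK3^K$, and split the long intervals into two groups.

First consider those with $K<2^j|I|\le R_j$. The $K$ functions $e^{i\mu_{jl}x}\sum_I\beta_{Il}\tilde\varphi_I(x)$ have spectra within distance less than $2^j/K$ of the respective $\mu_{jl}$. No point lies in more than three of these spectra. By Plancherel's theorem and (17) with exponent 2, the squared $L_2$ norm of their average is at most $CK_j^{-1}\sum|I|$.

An interval of length $2^{-s}$ is in this group only if $0<j-s\le\log_2R_j\le CK_j$. For $j$ above an absolute bound this forces $s<j\le2s$. The sum of $1/K_j$ over these $j$ is then at most $CK_{2s}/K_s\le C$. So the squared norms have sum at most $C|\Omega|$. The first group therefore contributes at most 1, for all large $j$, outside a set of measure $C|\Omega|$.

Now let $A_l=\sum\beta_{Il}\tilde\varphi_I$, summed over the intervals with $2^j|I|>R_j$. By (2), all the $\mu_{jl}$ are integer multiples of $\omega=2^j/(K3^K)$. The spectrum of $A_l$ lies in $[-\omega/2p,\omega/2p]$. It follows that

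$$\int\Big|\sum_le^{i\mu_{jl}(x+t)}A_l(x)\Big|^pdx$$

does not depend on $t$. Indeed, expand the even power. Each product of $p$ factors $A_l$ or $\overline{A_l}$ has spectrum in $[-\omega/2,\omega/2]$, so only the terms whose frequencies $\mu_{jl}$ cancel exactly survive integration.

Take $t=2\pi K2^{-j}Y$, with $Y$ uniform on $\{0,\dots,3^K-1\}$. Then $e^{i\mu_{jl}t}=e^{2\pi iY/3^l}$. These variables are martingale differences of modulus 1 with respect to the ternary digits of $Y$, read from the lowest. The inequality of Azuma (1967) gives

$$\Big(E\Big|\sum_lz_le^{2\pi iY/3^l}\Big|^p\Big)^{1/p}\le C\sqrt p\,\Big(\sum_l|z_l|^2\Big)^{1/2}$$

for all complex $z_l$. Average over $Y$, and use Minkowski's inequality and (17):

$$\Big\|\frac1K\sum_le^{i\mu_{jl}x}A_l\Big\|_p\le\frac{C\sqrt p}K\Big(\sum_l\|A_l\|_p^2\Big)^{1/2}\le C\Big(\frac{p^3}K\Big)^{1/2}|\Omega|^{1/p}.$$

Since $K\ge\log^3j$, the contribution of the second group is controlled.

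*Step 4: Design R.* Let $j$ be so large that $\operatorname{diam}\Omega\le2^j$. By (3),

$$\Big|\frac1K\sum_l\beta_{Il}\overline{\beta_{I'l}}\Big|\le\frac C{1+4^j\operatorname{dist}(I,I')^2}+\frac C{p^4}.$$

The long intervals are disjoint and longer than $2^{-j}$. The first term on the right therefore defines a symmetric matrix with bounded row sums. By Schur's test, for any coefficients $\alpha_I$ on the long intervals,

$$\Big[\sum_I\alpha_I\beta_{Il}\Big]_j\le C\Big(\sum_I|\alpha_I|^2\Big)^{1/2}+Cp^{-2}\sum_I|\alpha_I|.\tag{18}$$

The factors $e^{i\mu_{jl}x}$ do not affect this seminorm. Write $\chi^\lambda(u)=\lambda^{-1}\chi(u/\lambda)$. For all $\lambda\ge1$,

$$|\tilde\varphi^\lambda(u)|\le\frac C{1+|u|},\qquad|\tilde\varphi^\lambda(u)-\tilde\varphi^{2\lambda}(u)|+\varphi^\lambda(u)\le\frac{C\lambda}{\lambda^2+u^2}.$$

Take $\lambda=2^p$ and split $\tilde\varphi=(\tilde\varphi-\tilde\varphi^\lambda)+H\varphi^\lambda$. By (18) and telescoping, the first part contributes to $G_j$ at most

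$$C\Delta_1^{1/2}+Cp^{-2}\sum_{i=0}^{p-1}\Delta_{2^i}.$$

Here $\Delta_1\le1$ off the discarded set, and the last term is controlled by (16).

The second part is the Hilbert transform of the vector function $(\sum_I\beta_{Il}\varphi_I^\lambda)_l$. By (18), the pointwise norm of this function is at most $C(\Delta_\lambda/\lambda)^{1/2}+Cp^{-2}\Delta_\lambda$. By (16), the $L_p$ norm of its Hilbert transform is at most

$$Cp\,(2^{-p/2}p^{1/2}+p^{-1})\,|\Omega|^{1/p}\le C|\Omega|^{1/p}.$$

So this part is controlled as well. ∎

## 4. Consistency

Lemmas 1–3 lead to the lower bounds.

**Theorem 1.** *Let the design be rate preserving.*

*(a) If $K(n)=o((\log\log n)^3/\log\log\log n)$, there is a density $f$ such that*

$$\limsup_nP\{|\bar f_n(x)-f(x)|>t\}=1$$

*for almost all $x\in\mathbb R$ and all $t>0$.*

*(b) If $K(n)=o(\log n)$, there is a density for which the same holds with $\tilde f_n$ in place of $\bar f_n$.*

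No spacing of the truncation points is assumed, and the designs for different $n$ need not be related. Lemmas 1 and 4 give the opposite direction.

**Theorem 2.** *Designs A and R are rate preserving. Let $f$ be any density.*

*(a) Design A has $K(n)=O((\log\log n)^3)$, and $\bar f_n(x)\to f(x)$ in the mean square and completely for almost all $x\in\mathbb R$.*

*(b) Design R has $K(n)=O(\log n\,(\log\log n)^8)$, and $\tilde f_n(x)\to f(x)$ in the mean square for almost all $x\in\mathbb R$.*

Thus, for Design A, the conclusions of Theorems 1 and 2 of Greblicki and Pawlak (1985) hold with $p=1$. The two theorems together identify the critical exponents.

**Corollary 1.** *For $\alpha\ge0$, consider the rate preserving designs with $K(n)=O((\log\log n)^\alpha)$. Each of the following holds if and only if $\alpha\ge3$:*

*(i) for one of these designs, $\bar f_n(x)\to f(x)$ in probability for every density $f$ and almost all $x$;*

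*(ii) the same with mean square convergence;*

*(iii) the same with complete convergence.*

**Corollary 2.** *If $\alpha>1$, some rate preserving design with $K(n)=O(\log^\alpha n)$ makes $\tilde f_n$ mean square consistent almost everywhere for every density. If $\alpha<1$, no such design achieves this, even in probability.*

The rate requirement in Theorem 1 cannot be dropped. The proof of mean square consistency below uses only $j(n)\to\infty$ and $2^{j(n)}/n\to0$. Without (1), $K(n)$ could therefore tend to infinity arbitrarily slowly. We do not know whether the factor $\log\log\log n$ in Theorem 1(a) can be removed, and we do not decide the case $\alpha=1$ of Corollary 2.

*Proof of Theorem 1.* By Lemma 2, the design satisfies (8). For each integer $k\ge2$ apply Lemma 3 with $v=k^5$, obtaining $g_k$ and $B_k$. Take $\lceil k^2/|B_k|\rceil$ independent shifts, uniform on $[-k-1,k]$. A given point of $[-k,k]$ is missed by all the shifted copies of $B_k$ with probability at most $e^{-k/3}$. Fix shifts for which the missed part of $[-k,k]$ has measure at most $2ke^{-k/3}$.

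The corresponding shifted copies of $k^{-4}g_k$ have total mass at most $600k^{-2}$. List these functions, for all $k$, as $\gamma_1,\gamma_2,\dots$. The operators $T_n$ commute with shifts. By the Borel–Cantelli lemma, for almost every $x$ and all large $k$ there are $i$ and $n\ge k$ with

$$P_*\{|T_n\gamma_i(x)|\ge k\}\ge1-k^{-5}.$$

Let $F=\sum_i\xi_i\gamma_i$, where the $\xi_i$ are uniform on $[0,1]$ and independent of each other and of the design. For $x,k,i,n$ as above, condition on $\mu_n$ and on all coefficients except $\xi_i$. Then $T_nF(x)$ is an affine function of $\xi_i$ with slope $T_n\gamma_i(x)$. Hence

$$E_\xi P_*\{|T_nF(x)|\le\sqrt k\}\le2k^{-1/2}+k^{-5}.$$

By Fatou's lemma and Fubini's theorem, there is a realization of $F$ such that

$$\liminf_nP_*\{|T_nF(x)|\le t\}=0$$

for almost every $x$ and all positive integers $t$. Put $f=F/\|F\|_1$. By (5), the same relation holds with $T_nF(x)$ replaced by $E\bar f_n(x)$ in case (a), and by $s_{N(n)}f(x)$ in case (b).

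It remains to show that the sampling error tends to zero in probability wherever $f^*(x)<\infty$. In case (b), the variance of $\tilde f_n(x)$ given $N(n)$ is at most $C(x)(1+\mu_n)/n$ by (6). This tends to zero in probability by (8). In case (a), (8) gives $P_*\{\mu_n=\mu\}\mu^{1/2}\le CM_n^{1/2}$ for each $\mu$. By Minkowski's inequality and (6),

$$(\operatorname{var}\bar f_n(x))^{1/2}\le C(x)\,n^{-1/2}E_*(1+\mu_n)^{1/2}\le C(x)K(n)(M_n/n)^{1/2}\to0.\qquad∎$$

*Proof of Theorem 2.* The bounds on $K(n)$ follow from (4), and rate preservation follows from Theorem 3 below. For real $f\in L_1$ put

$$\Lambda f(x)=\limsup_j\,[s_{N_{jl}}f(x)-f(x)]_j.$$

Let $A\ge1$, and let $f_A$ be the restriction of $f$ to $[-2A,2A]$. For $|x|\le A$, (5) gives

$$\Lambda f(x)\le|f(x)|+C_A\|f\|_1+\limsup_j\,[S_{\mu_{jl}}f_A(x)]_j.$$

By Lemma 4 and homogeneity,

$$|\{|x|\le A:\Lambda f(x)>t\}|\le C_A\|f\|_1/t.$$

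Subtracting a finite linear combination of Hermite functions from $f$ does not change $\Lambda f$, and these combinations are dense in $L_1$. Hence $\Lambda f=0$ almost everywhere.

Now let $f$ be a density and $f^*(x)<\infty$. In both (a) and (b), (6) bounds the mean square error by

$$[s_{N_{jl}}f(x)-f(x)]_j^2+C(x)2^j/n,\qquad j=j(n).$$

This tends to zero for almost all $x$. In case (a), $\bar f_n(x)$ is the mean of $n$ independent variables whose absolute values and variances are at most $C(x)M_n$, by Lemma 1. Bernstein's inequality gives

$$P\{|\bar f_n(x)-E\bar f_n(x)|>t\}\le2\exp(-c(x,t)\,n/M_n).$$

The right side is summable in $n$, and complete convergence follows. ∎

## 5. Rates of convergence

We finish by checking that Designs A and R keep the rate. The argument is that of Theorem 3 in Greblicki and Pawlak (1985), with the constants made uniform over $\mathcal W$.

**Theorem 3.** *Suppose that $an^{1/m}\le N(n)\le bn^{1/m}$ for some constants $a,b>0$, as in Designs A and R. Then, for every $x\in\mathbb R$,*

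$$\sup_{f\in\mathcal W}E(\bar f_n(x)-f(x))^2\le\sup_{f\in\mathcal W}E(\tilde f_n(x)-f(x))^2=O(n^{-(2m-1)/2m}).$$

In particular, Theorem 1 applies to every design whose truncation points are all of the order $n^{1/m}$ prescribed by Greblicki and Pawlak.

*Proof of Theorem 3.* By the inequality of Walter (1977), the Hermite coefficients of $f\in\mathcal W$ satisfy $\sum_k(k+1)^ma_k^2\le L^2$. Together with (7) and the Cauchy–Schwarz inequality, this gives

$$f\le C_A,\qquad|s_Nf-f|\le C_AN^{1/4-m/2}\qquad\text{on }[-A,A],$$

uniformly in $f\in\mathcal W$. Take $A=|x|+1$. The first bound and (5) give $\operatorname{var}\hat f_{n,N}(x)\le C_AN^{1/2}/n$. Given $N(n)=N$, the mean square error is therefore at most

$$C_A\big(N^{1/2-m}+N^{1/2}/n\big)=O(n^{-(2m-1)/2m}).$$

Averaging over $N(n)$ gives the bound for $\tilde f_n$, and Jensen's inequality gives the bound for $\bar f_n$. ∎
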